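# Concrete Completeness for Negation-Complete Interactive Proofs (Formal Theory of Epistemic Deciders with Encryption)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kramer's logic LDiiP of negation-complete interactive proofs is complete for an abstract class of Kripke models. It is in general incomplete for the concrete semantics of message histories that motivates it. We axiomatise that concrete semantics.

Two further axiom schemas suffice whenever messages include pairing and a free symmetric encryption with arbitrary messages as keys, whatever equations and rules govern the other constructors. For arbitrary compact closure operators on messages, we characterise when the two schemas suffice and supply the missing axioms. For Kramer's pairing and signing, one more explicit schema is enough. In general the missing axioms cannot be effective: one finite rule system with polynomial-time deduction has a $\Pi^0_1$-complete concrete logic, which becomes coNP-complete when encryption is added.

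With encryption, and provided that no agent can derive all messages from finitely many, we also give a complete finitary calculus for the language extended by a modality that quantifies over all proofs. For Dolev–Yao messages with infinitely many constants, concrete validity is coNP-complete without this modality and AEXPTIME(poly)-complete with it.

**Keywords:** closure operators, concrete Kripke semantics, Dolev–Yao deduction, epistemic deciders, interactive proofs, quantification over proofs.

# 1 Introduction

This paper is about the Logic of Disjunctive instant interactive Proofs (LDiiP) of Kramer [Kra14]. Its modality says that a message $M$ proves a statement $\phi$ to an agent $a$. In the intended semantics, this means that $\phi$ holds once $a$ has been given $M$.

Our goal is to strengthen the adequacy theorem of LDiiP [Kra14, Theorem 3] to a theorem about this intended semantics, for the original language and for a more expressive one.

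## 1.1 Motivation

### 1.1.1 Theoretical concept

Kramer gives LDiiP two semantics. In the *concrete* one, a state is a finite history of message receptions, and an agent knows what she can derive from the messages she has received. The *abstract* one retains four properties of the concrete accessibility relation: totality, functionality, conditional reflexivity, and epistemic image. His completeness theorem concerns the abstract semantics.

The two differ. An abstract model may let an agent forget one message on receiving another (Fact 2). It may also let one message reveal another although no finite data base has that effect. A concrete completeness proof must therefore determine which dependencies between messages a finite data base can create.

To our knowledge, the concrete logic has not been axiomatised before. Kramer's later intuitionistic logic of interactive proofs is again proved adequate for an abstract interface [Kra13]. Fernandez and Benevides [FB26] prove completeness of a dynamic Dolev–Yao logic for a class of Kripke models with constrained valuations. Cohen and Dam [CD07] axiomatise a first-order epistemic logic of cryptography, relative to the theory of terms and with an $\omega$-rule. These results concern other languages and other models.

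### 1.1.2 Practical application

LDiiP is meant to specify accountability, where a judge $a$ receives evidence about an agent $b$. An abstract countermodel to such a specification need not correspond to any exchange of messages. With a concretely complete calculus, every underivable specification fails at an actual history under some valuation.

Such specifications also ask whether suitable evidence *exists*. We therefore add a modality $\Diamond_a$, read "some message proves to $a$ that". For example,
$$\Diamond_a(\mathsf{correct}(b)\wedge\neg\mathsf k_aN)$$
says that $b$'s correctness can be proved to $a$ without disclosing the secret $N$. This is a fragment of the first-order extension left for future work in [Kra14].

Provability as quantification over interactive proofs appears in [Kra12]. Our modality also resembles the quantifiers over announcements in [BBD+08, DF17].

## 1.2 Contribution

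**Conceptual contributions.**

1. We obtain concrete adequacy for every family of compact closure operators, using axioms that exclude the dependencies no data base creates (Theorem 1). With pairing and free encryption, no such axioms are needed: *persistence* and *privacy* are all that LDiiP lacks. For pairing and signing, one more schema suffices.
2. With pairing and free encryption, and if no finite data base yields all messages, we obtain concrete adequacy for the quantified language. It holds for arbitrary local and global assumptions that mention finitely many messages (Theorem 2).
3. We determine the complexity of concrete validity in both languages for Dolev–Yao messages with infinitely many constants (Theorem 3).
4. We show that without encryption there may be no effective adequate calculus, even when deduction takes polynomial time (Theorem 4).

**Technical contributions.** We describe a data base by its *profile*, the closure operator it induces on a finite set of messages. The main step is Lemma 2: with encryption, every enlargement of a profile can be brought about exactly by one message.

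The underlying reading of a ciphertext as an implication is known [Kru13]. Our description of profiles by implications parallels Armstrong's axioms [Arm74]. The replacement argument in Lemma 2 is of the kind used to combine intruder theories [CR05]. We also use canonical models, Hintikka sets and unravelling [BRV01], a search by modal depth in the style of Ladner [Lad77], and locality of deduction [McA93].

## 1.3 Roadmap

Section 2.1 defines the calculi and extracts profiles from maximal consistent sets. Section 2.2.1 recalls the concrete semantics and states the encryption lemma. Section 2.2.2 introduces an interface from which concrete models can be rebuilt, and derives the four theorems. The longer proofs are in Appendix A.

# 2 Concrete LDiiP

## 2.1 Syntactically

Fix a finite non-empty set $\mathcal A$ of agents. A *message theory* consists of a countable set $\mathcal M\supseteq\mathcal A$ of messages and a compact closure operator $\mathrm{cl}_a$ on $\mathcal M$ for each agent $a$. Compactness means that each member of $\mathrm{cl}_a(X)$ lies in the closure of a finite subset of $X$.

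An *event* is a pair $e=(a,M)$, read "$a$ receives $M$". For a finite word $u$ of events, $D_a(u)$ is the set of messages that $a$ receives in $u$.

**Definition 1 (Languages).** The language $\mathcal L$ is given by
$$\phi::=P\mid \mathsf k_aM\mid\neg\phi\mid\phi\wedge\phi\mid[a,M]\phi ,$$
where $P$ ranges over a countably infinite set of ordinary variables. We write $\mathsf k_aM$ and $[a,M]\phi$ for Kramer's $a\,\mathsf k\,M$ and $M\veebar_a\phi$.

The language $\mathcal L^\Box$ also has formulas $\Box_a\phi$, and $\Diamond_a\phi:=\neg\Box_a\neg\phi$. A *$T$-formula* is one whose message parameters all belong to $T$.

**Definition 2 (Profiles).** Let $T\subseteq\mathcal M$ be finite. A *$T$-profile* is a closure operator $p$ on $T$. Write $p\le q$ if $p(X)\subseteq q(X)$ for all $X\subseteq T$.

A finite data base $D\subseteq\mathcal M$ induces the profile
$$p_a^D(X):=\mathrm{cl}_a(D\cup X)\cap T .$$
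A profile $p$ is *$a$-admissible* if $p\ge p_a^\emptyset$. It is *$a$-realisable* if $p=p_a^D$ for some finite $D$. Realisable profiles are admissible.

A *family* is a tuple $\mathbf p=(p_a)_{a\in\mathcal A}$ of $T$-profiles. It is admissible if each $p_a$ is $a$-admissible. We use two notations:

- $\mathbf p\le_a\mathbf q$ means that $p_a\le q_a$ and $p_b=q_b$ for all $b\ne a$.
- For $M\in T$, the family $\mathbf p\cdot(a,M)$ results from replacing $p_a$ by $X\mapsto p_a(X\cup\{M\})$.

Let $[a,X]$ abbreviate $[a,M_1]\cdots[a,M_n]$ for a fixed listing of the finite set $X$. A profile is described by the formula
$$\chi_a(p):=\bigwedge_{X\subseteq T}\Big(\bigwedge_{N\in p(X)}[a,X]\mathsf k_aN\ \wedge\bigwedge_{N\in T\setminus p(X)}\neg[a,X]\mathsf k_aN\Big).$$

**Definition 3 (Axioms and rules).** LDiiP has the rules of modus ponens and necessitation for each $[e]$. Its axioms are the tautologies and:

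- $\bigwedge_{M\in X}\mathsf k_aM\to\mathsf k_aN$, for finite $X$ and $N\in\mathrm{cl}_a(X)$ (message laws)
- $[a,M]\mathsf k_aM$ (self-knowledge)
- $[e](\phi\to\psi)\to([e]\phi\to[e]\psi)$ (K)
- $[a,M]\phi\to(\mathsf k_aM\to\phi)$ (epistemic truthfulness)
- $\neg[e]\bot$ (proof consistency)
- $[e]\phi\vee[e]\neg\phi$ (negation completeness).

The message laws instantiate Kramer's parameter $\Gamma_1$.

Let $\kappa_a$ range over the formulas $[a,M_1]\cdots[a,M_n]\mathsf k_aN$ with $n\ge0$. The calculus **cLDiiP** adds:

- $\kappa_a\to[a,M]\kappa_a$ (**persistence**)
- $\kappa_a\leftrightarrow[b,M]\kappa_a$, for $b\ne a$ (**privacy**).

The calculus **cLDiiP$^\Box$** has all these schemas over $\mathcal L^\Box$, the axiom K and necessitation for each $\Box_a$, and:

- $\Box_a\phi\to[a,M]\phi$ (instantiation)
- $\kappa_a\to\Box_b\kappa_a$, for all $b$ ($\Box$-persistence)
- $\neg\kappa_a\to\Box_b\neg\kappa_a$, for $b\ne a$ ($\Box$-privacy)
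- $\chi_a(p)\to\Diamond_a\chi_a(q)$, for profiles $p\le q$ on the same finite set (**extension**).

For $\Gamma\subseteq\mathcal L^\Box$, let $\mathrm{Cl}(\Gamma)$ be the set of theorems of cLDiiP$^\Box$ with the members of $\Gamma$ as further axioms. There is no substitution rule.

**Lemma 1 (Canonical profiles).** *Let $w$ be a maximal consistent set of any axiomatic extension of cLDiiP or cLDiiP$^\Box$, and let $T$ be finite. Put*
$$w\cdot e:=\{\phi:[e]\phi\in w\},\qquad p_a^w(X):=\{N\in T:[a,X]\mathsf k_aN\in w\}.$$

1. *The set $w\cdot(a,M)$ is maximal consistent and contains $\mathsf k_aM$. It equals $w$ if $\mathsf k_aM\in w$.*
2. *The map $p_a^w$ is an $a$-admissible profile. It is the only $T$-profile $p$ with $\chi_a(p)\in w$.*
3. *For $e\in\mathcal A\times T$, we have $\mathbf p^{w\cdot e}=\mathbf p^w\cdot e$.*

*Proof.* For 1, K and necessitation make $w\cdot e$ deductively closed. Proof consistency makes it consistent, and negation completeness makes it maximal. Self-knowledge puts $\mathsf k_aM$ into it. If $\mathsf k_aM\in w$, epistemic truthfulness gives $w\cdot(a,M)\subseteq w$, and equality follows by maximality.

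For 2, put $\mathrm{kn}_a(w):=\{N:\mathsf k_aN\in w\}$. This set is $\mathrm{cl}_a$-closed by compactness and the message laws. Let $u,v$ be words of events addressed to $a$. Applying persistence once for each letter of $u$ gives
$$\mathrm{kn}_a(w\cdot v)\subseteq\mathrm{kn}_a(w\cdot uv).\tag{1}$$
This holds for every maximal consistent set. With $v$ empty it says that known messages stay known, so
$$D_a(u)\subseteq\mathrm{kn}_a(w\cdot u).\tag{2}$$
If $D_a(v)\subseteq\mathrm{kn}_a(w\cdot u)$, then $w\cdot uv=w\cdot u$ by part 1. Hence (1) gives
$$D_a(v)\subseteq\mathrm{kn}_a(w\cdot u)\ \Longrightarrow\ \mathrm{kn}_a(w\cdot v)\subseteq\mathrm{kn}_a(w\cdot u).\tag{3}$$

By (2) and (3), $\mathrm{kn}_a(w\cdot u)$ depends on $u$ only through $D_a(u)$. They also show that $X\subseteq p_a^w(X)$, and that $Y\subseteq p_a^w(X)$ implies $p_a^w(Y)\subseteq p_a^w(X)$. So $p_a^w$ is a closure operator. It is admissible by (2) and the closedness of $\mathrm{kn}_a(w\cdot u)$. The claim about $\chi_a$ follows from its definition.

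For 3, let $e=(a,M)$. The component for $a$ is correct because only $D_a(u)$ matters. The other components are unchanged by privacy. ∎

## 2.2 Semantically

### 2.2.1 Concretely

The next definition is [Kra14, Definition 3] in word notation, together with the satisfaction clauses.

**Definition 4 (Concrete semantics).** A *state* is a finite word of events. Put
$$s\cdot(a,M):=\begin{cases}s&\text{if }M\in\mathrm{cl}_a(D_a(s)),\\ s\text{ followed by }(a,M)&\text{otherwise.}\end{cases}$$
A valuation assigns an arbitrary set of states to each ordinary variable. Boolean connectives are classical, and
$$\begin{aligned}
s\models\mathsf k_aM&\iff M\in\mathrm{cl}_a(D_a(s)),\\
s\models[e]\phi&\iff s\cdot e\models\phi,\\
s\models\Box_a\phi&\iff s\cdot(a,M)\models\phi\text{ for all }M\in\mathcal M.
\end{aligned}$$

A formula is *valid* if it holds at all states under all valuations. A calculus is *concretely adequate* if it derives exactly the valid formulas. The *cone* of $s$ is the set of all states $s\cdot u$; it is a tree under the prefix order.

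For finite $T$, the family of $s$ is $\mathbf p^s:=(p_a^{D_a(s)})_a$. Every tuple of finite data bases occurs at some state, so every family of realisable profiles does too.

**Fact 1 (Soundness).** *In every message theory,*
$$\mathrm{cl}_a(D_a(s\cdot u)\cup X)=\mathrm{cl}_a(D_a(s)\cup D_a(u)\cup X).\tag{4}$$
*Consequently:*

- *$\mathbf p^s\le_a\mathbf p^{s\cdot(a,M)}$ for all $M$, and $\mathbf p^{s\cdot e}=\mathbf p^s\cdot e$ for $e\in\mathcal A\times T$;*
- *$s\models\chi_a(p)$ iff $p=p_a^s$;*
- *all axioms of Definition 3, except possibly extension, are valid.*

*Moreover, the rules preserve truth throughout a cone.*

*Proof.* An event is skipped only when its message is already derivable, so (4) follows by induction on $u$. In particular, $[a,M_1]\cdots[a,M_n]\mathsf k_aN$ holds at $s$ iff
$$N\in\mathrm{cl}_a(D_a(s)\cup\{M_1,\dots,M_n\}).$$
This condition depends on $s$ only through $D_a(s)$, and it does so monotonically. That gives both forms of persistence and privacy. The remaining claims are immediate from the definitions. ∎

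**Fact 2 (Concrete incompleteness of LDiiP).** *If $M\notin\mathrm{cl}_a(\{N\})$ and $N\notin\mathrm{cl}_a(\{M\})$, then LDiiP does not derive the valid formula $\mathsf k_aN\to[a,M]\mathsf k_aN$.*

*Proof.* Take tuples of finite data bases as states. Let an event change nothing if its message is known. Otherwise let it *replace* the receiver's data base by that single message. LDiiP is sound for this model, and the formula fails where $a$'s data base is $\{N\}$. ∎

**Definition 5 (Encrypting theories).** A *rule system* consists of:

- a countable signature $\Omega$ that contains pairing and has the agent names as constants;
- a set $E$ of $\Omega$-equations that does not entail $x=y$;
- for each agent $a$, a set of rules $t_1,\dots,t_n\Rightarrow t$ between $\Omega$-terms with variables, including
$$\Rightarrow a,\qquad x,y\Rightarrow(x,y),\qquad(x,y)\Rightarrow x,\qquad(x,y)\Rightarrow y .$$

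Its messages are the ground terms modulo $E$, and $\mathrm{cl}_a$ is closure under all instances of $a$'s rules.

Its *encrypting extension* adds a new binary symbol $\mathrm{enc}$, no equations, and for every agent the rules
$$x,y\Rightarrow\mathrm{enc}(x,y),\qquad\mathrm{enc}(x,y),y\Rightarrow x .$$
All variables, including those of the old rules and equations, now range over all messages.

A message theory is *encrypting* if it is such an extension. It is *inexhaustible* if $\mathrm{cl}_a(F)\ne\mathcal M$ for every agent $a$ and every finite $F$.

The other constructors are unrestricted. They may include exclusive-or or exponentiation, for instance. We single out two examples.

- **Sig** has names, pairing, unary symbols $\mathrm{sig}_b$ for $b\in\mathcal A$, and a finite or infinite list of data constants. It has no equations. The further rules of $a$ are $x\Rightarrow\mathrm{sig}_a(x)$ and $\mathrm{sig}_b(x)\Rightarrow(x,b)$ for all $b$. These are the rules of [Kra14, Table 1].
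- **DY** is the encrypting extension of Sig with infinitely many data constants and a hash rule $x\Rightarrow\mathrm h(x)$. These are the Dolev–Yao rules proposed in [Kra12, Section 2.1]. No rule introduces a data constant, so DY is inexhaustible.

**Lemma 2 (Profiles by encryption).** *In an encrypting theory, let $D$ and $T$ be finite, and let $q\ge p_a^D$ be a $T$-profile. Then*
$$p_a^{D\cup\{M\}}=q$$
*for some message $M$. If the theory is also inexhaustible, there are infinitely many such $M$ outside $\mathrm{cl}_a(D)$.*

*Proof.* See Appendix A.1. ∎

Thus, in an encrypting theory, the extension axiom is valid. Taking $D=\emptyset$ shows that every admissible profile is realisable.

In Sig, a message reveals only what it visibly contains. Define its *$a$-atoms* by
$$\begin{aligned}
\mathrm{at}_a(a)&=\emptyset, &\mathrm{at}_a(c)&=\{c\}\text{ for other constants }c,\\
\mathrm{at}_a((M,N))&=\mathrm{at}_a(M)\cup\mathrm{at}_a(N), &\mathrm{at}_a(\mathrm{sig}_a(M))&=\mathrm{at}_a(M),
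\end{aligned}$$
$$\mathrm{at}_a(\mathrm{sig}_b(M))=\{\mathrm{sig}_b(M),b\}\cup\mathrm{at}_a(M)\quad\text{for }b\ne a.$$
An $a$-atom is thus a constant other than $a$, or a signature of another agent. We extend $\mathrm{at}_a$ to sets by taking unions.

### 2.2.2 Abstractly

Our semantic interface keeps enough information to rebuild a concrete model. Fix a finite set $T$ of messages.

**Definition 6 (Sketches).** A *node* is a pair $(\mathbf p,H)$. Here $\mathbf p$ is a family, and $H$ maps a subformula-closed set of $T$-formulas to $\{0,1\}$. On its domain, $H$ must respect $\neg$ and $\wedge$ and satisfy:

- $H(\mathsf k_aM)=1$ iff $M\in p_a(\emptyset)$;
- $H([a,M]\psi)=H(\psi)$ if $M\in p_a(\emptyset)$;
- $H(\Box_a\psi)\le H(\psi)$.

Put $B_a:=\{\psi:H(\Box_a\psi)=1\}$. For each agent $a$, the node makes the following *demands*.

- **(D1)** For each $M\in T\setminus p_a(\emptyset)$: a node with family $\mathbf p\cdot(a,M)$ that makes $B_a$ true and gives $\psi$ the value $H([a,M]\psi)$ whenever the latter is defined.
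- **(D2)** For each $\mathbf q\ge_a\mathbf p$: a node with family $\mathbf q$ that makes $B_a$ true.
- **(D3)** For each $\psi$ with $H(\Box_a\psi)=0$: a node with some family $\mathbf q\ge_a\mathbf p$ that makes $B_a$ true and $\psi$ false.

A *sketch* is a set of nodes in which every demand of every member is met by a member. In a *plain sketch*, all domains lie in $\mathcal L$, and only the demands (D1) must be met.

Under a valuation, a state $s$ *realises* $(\mathbf p,H)$ if $\mathbf p^s=\mathbf p$ and $H$ agrees with truth at $s$.

**Fact 3.** *In an encrypting theory, the family of a state $s$ and its truth values on any subformula-closed set of $T$-formulas form a node. The requirements of each demand of this node hold at some state $s\cdot e$.*

*Proof.* The last node condition holds because $s\cdot(a,a)=s$, and the others are immediate. For (D1), use the given event. For (D2), use Lemma 2 and (4). For (D3), use a message that refutes $\Box_a\psi$. ∎

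**Lemma 3 (Realisation).** *Let $W$ be either a plain sketch over any message theory, or a sketch over an inexhaustible encrypting theory. Let $s_0$ be a state with the same family as a node $w_0\in W$. Then $s_0$ realises $w_0$ under some valuation. In the second case, the valuation can be chosen so that every state in the cone of $s_0$ realises a member of $W$.*

*Proof.* Consider the second case. We label each state $s$ in the cone with a node $h(s)\in W$ of family $\mathbf p^s$, starting with $h(s_0)=w_0$.

Suppose that $h(s)=(\mathbf p,H)$, and fix an agent $a$. The $a$-children of $s$ are the states $s\cdot(a,M)$ with $M\notin\mathrm{cl}_a(D_a(s))$. Label them in three steps.

1. If $M\in T$, use a node meeting (D1) for $M$. It has the right family by Fact 1.
2. Enumerate the at most countably many demands (D3) for $a$. For each, choose a node meeting it, say with family $\mathbf q$. By Lemma 2, infinitely many $a$-children have family $\mathbf q$. Only finitely many have been labelled so far, so give the node to an unlabelled one.
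3. Each remaining $a$-child has a family $\mathbf q\ge_a\mathbf p$. Label it with a node meeting (D2) for $\mathbf q$.

The cone is a tree, so each state is labelled exactly once. Make a variable true at $s$ iff $h(s)$ gives it the value 1.

We show by induction on formulas that $h(s)$ agrees with truth at $s$ on its domain. The atomic and Boolean cases follow from the definitions.

For $[a,M]\psi$, we have $M\in T$. If $a$ knows $M$ at $s$, use the second node condition. Otherwise use step 1.

For $\Box_a\psi$ with value 1, the label of every $a$-child makes $\psi$ true. So does the label of $s$, by the third node condition. This covers all states $s\cdot(a,M)$. For $\Box_a\psi$ with value 0, step 2 provides a child at which $\psi$ is false.

For a plain sketch, label only the states reachable by events in $\mathcal A\times T$, using step 1. The same induction applies without the case for $\Box_a$. ∎

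**Theorem 1 (Concrete adequacy).** *For the language $\mathcal L$, the following hold.*

1. *For every message theory, cLDiiP becomes concretely adequate on adding the **exclusion axioms** $\neg\chi_a(p)$, where $p$ ranges over the profiles that are $a$-admissible but not $a$-realisable.*
2. *cLDiiP itself is concretely adequate iff, for every agent $a$, every $a$-admissible profile is $a$-realisable. In particular, it is concretely adequate for every encrypting theory.*
3. *For Sig, cLDiiP becomes concretely adequate on adding the schema*
$$[a,M]\mathsf k_aN\to\mathsf k_aN\qquad\text{for $a$-atoms }N\notin\mathrm{at}_a(M).\tag{5}$$

*Proof.* We first show that an axiomatic extension of cLDiiP is complete if all its canonical profiles $p_a^w$ are $a$-realisable.

Let $\phi$ be an underivable $T$-formula, with $T$ finite. Extend $\{\neg\phi\}$ to a maximal consistent set $w_0$. To each maximal consistent set $w$, associate $\mathbf p^w$ and the characteristic function of $w$ on the $T$-formulas. By Lemma 1, these pairs form a plain sketch. By assumption, some state has family $\mathbf p^{w_0}$. Lemma 3 refutes $\phi$ at that state.

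For 1, the exclusion axioms are valid by Fact 1. By Lemma 1.2, they force all canonical profiles to be realisable.

For 2, the if-direction is a case of 1, and Lemma 2 gives the claim about encrypting theories. Conversely, suppose that a $T$-profile $p$ is $a$-admissible but not $a$-realisable. Then $\neg\chi_a(p)$ is valid. We show that it is underivable.

Let $\mathrm{cl}'_a$ be closure under both $\mathrm{cl}_a$ and the ground rules $X\Rightarrow N$ for $X\subseteq T$ and $N\in p(X)$. This operator is compact. Leave the other agents' operators unchanged. For $X\subseteq T$, admissibility gives
$$\mathrm{cl}_a(p(X))\cap T=p(X).$$
So $\mathrm{cl}_a(p(X))$ is closed under the new rules, and it therefore equals $\mathrm{cl}'_a(X)$.

Hence $\chi_a(p)$ holds at the empty state of the new theory. The original cLDiiP is sound for the new theory, since the old message laws remain true. So it does not derive $\neg\chi_a(p)$.

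For 3, Appendix A.2 shows that (5) is valid and makes all canonical profiles realisable. ∎

**Theorem 2 (Concrete adequacy with quantification over proofs).** *Let the message theory be inexhaustible and encrypting. Let $\Gamma\cup\Delta\cup\{\phi\}\subseteq\mathcal L^\Box$ mention only finitely many messages. The following are equivalent.*

1. *$(\bigwedge\Delta_0\to\phi)\in\mathrm{Cl}(\Gamma)$ for some finite $\Delta_0\subseteq\Delta$.*
2. *For every valuation and state $s$, if $\Gamma$ holds throughout the cone of $s$ and $\Delta$ holds at $s$, then $\phi$ holds at $s$.*

*In particular, cLDiiP$^\Box$ is concretely adequate for such theories.*

*Proof.* Fact 1 and Lemma 2 show that 1 implies 2.

Suppose that 1 fails, and let $T$ be the set of messages mentioned. Extend $\Delta\cup\{\neg\phi\}$ to a maximal $\mathrm{Cl}(\Gamma)$-consistent set $w_0$. As before, associate to each maximal consistent set $w$ its family and its characteristic function on the $T$-formulas.

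These pairs are nodes by Lemma 1. The condition for $\Box_a$ follows from instantiation, since $w\cdot(a,a)=w$. The demands (D1) are met by the sets $w\cdot(a,M)$, again by Lemma 1 and instantiation.

Write $wR_av$ if $\{\psi:\Box_a\psi\in w\}\subseteq v$. By $\Box$-persistence and $\Box$-privacy, $wR_av$ implies $\mathbf p^w\le_a\mathbf p^v$. The Existence Lemma for normal modal logics [BRV01, Section 4.2] states that if $\Diamond_a\psi\in w$, then $\psi\in v$ for some maximal consistent $v$ with $wR_av$. This meets (D3).

For (D2), let $\mathbf q\ge_a\mathbf p^w$. We have $\chi_a(p_a^w)\in w$, so the extension axiom gives $\Diamond_a\chi_a(q_a)\in w$. The Existence Lemma yields an $R_a$-successor with family $\mathbf q$.

We thus have a sketch, and all its nodes make $\Gamma$ true. By Lemmas 1 and 2, some state has family $\mathbf p^{w_0}$. Lemma 3 now refutes 2. ∎

The restriction to finitely many messages cannot be dropped. In an inexhaustible theory, $\{\mathsf k_aM:M\in\mathcal M\}$ is unsatisfiable, although each of its finite subsets is satisfiable.

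Call a message theory *effective* if its messages have finite codes for which well-formedness, equality, and *deduction* are decidable. Deduction is the question whether $N\in\mathrm{cl}_a(X)$, for finite $X$. Call the theory *polynomial* if these problems are decidable in polynomial time. Sig and DY are polynomial (Appendix A.3).

AEXPTIME(poly) is the class of problems decidable by alternating machines in exponential time with polynomially many alternations.

**Theorem 3 (Decidability and complexity).**

1. *Validity in $\mathcal L$ is decidable for every effective encrypting theory. It is coNP-complete for every polynomial encrypting theory and for Sig.*
2. *For every effective, inexhaustible, encrypting theory, it is decidable whether $\phi\in\mathrm{Cl}(\Gamma)$, given $\phi$ and a finite $\Gamma$.*
3. *For every polynomial, inexhaustible, encrypting theory, validity in $\mathcal L^\Box$ is in AEXPTIME(poly). For DY it is AEXPTIME(poly)-complete, even with one agent.*

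*Proof.* See Appendix A.4. ∎

**Theorem 4 (Limit of effective adequacy).** *There is a finite rule system without equations whose message theory is polynomial and whose valid $\mathcal L$-formulas form a $\Pi_1^0$-complete set. Hence no calculus with recursively enumerable theorems is concretely adequate for it. For its encrypting extension, validity in $\mathcal L$ is coNP-complete.*

*Proof.* See Appendix A.5. ∎

So the transfer of decidability from messages to the whole logic, stated for the abstract semantics in [Kra14, Corollary 4], fails for the concrete one. However, Theorem 1.1 gives an effective calculus whenever one exists.

**Corollary 1.** *For an effective message theory, the following are equivalent:*

1. *realisability of profiles is decidable;*
2. *the valid $\mathcal L$-formulas are recursively enumerable;*
3. *validity in $\mathcal L$ is decidable.*

*Proof.* By Theorem 1.1, 1 implies 2. Satisfiability is recursively enumerable, because evaluating an $\mathcal L$-formula at a state inspects only finitely many states. So 2 implies 3. Finally, $p$ is $a$-realisable iff $\chi_a(p)$ is satisfiable, so 3 implies 1. ∎

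# 3 Conclusion

The concrete logic of epistemic deciders is LDiiP together with persistence, privacy, and the exclusion of unrealisable profiles. The last ingredient can be undecidable, and it disappears in the presence of pairing and free encryption. For inexhaustible encrypting theories, quantification over all proofs has a finitary complete calculus as well.

We have not determined the exact complexity of the problem in Theorem 3.2. Nor have we axiomatised the quantified language without encryption.

# A Remaining proofs

## A.1 Proof of Lemma 2

The message $M$ will contain, for each $X\subseteq T$, the set $q(X)$ encrypted under $X$. We must show that nothing else leaks, whatever the other rules and equations are.

**Levels.** Let $\mathcal M_0$ be the initial $E$-algebra. Let $\mathcal M_{i+1}$ be the free $E$-algebra on the formal ciphertexts $\mathrm{enc}(N,K)$ with $N,K\in\mathcal M_i$.

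The free algebra on a subset of generators embeds in the larger free algebra, since sending the other generators to $a$ gives a retraction. It contains none of the other generators, since $E$ does not entail $x=y$. Thus $\mathcal M_0\subseteq\mathcal M_1\subseteq\cdots$. By recursion on $i$, the union has a unique homomorphism into every $E$-algebra with an extra binary operation. So the union is $\mathcal M$.

The *level* of a message is the least $i$ such that it lies in $\mathcal M_i$. A ciphertext determines its plaintext and its key. Its level is one more than the maximum of theirs.

**Replacement.** Let $L$ be a set of ciphertexts of level $m+2$, and let $Z$ be a message. By recursion on levels, define an $\Omega$-homomorphism $\pi:\mathcal M\to\mathcal M$ by
$$\pi(\mathrm{enc}(N,K))=\begin{cases}Z&\text{if }\mathrm{enc}(N,K)\in L,\\ \mathrm{enc}(\pi N,\pi K)&\text{otherwise.}\end{cases}$$
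It is the identity on $\mathcal M_{m+1}$. It also fixes every ciphertext of level $m+2$ outside $L$.

*Claim. If $C$ is $\mathrm{cl}_a$-closed and contains no key of a member of $L$, then $\pi^{-1}(C)$ is $\mathrm{cl}_a$-closed.*

As a homomorphism, $\pi$ maps each instance of an $\Omega$-rule to an instance of that rule. The same holds for encryption and decryption when the ciphertext is outside $L$. If $\mathrm{enc}(N,K)\in L$, both rules have $K$ as a premise. Since $\pi K=K\notin C$, neither instance applies in $\pi^{-1}(C)$. This proves the claim.

**Construction.** For a finite set $X$, let $\langle X\rangle$ be an iterated pair of $a$ and the members of $X$. A closed set contains $\langle X\rangle$ iff it includes $X$.

Let $F\supseteq D\cup T$ be finite. In the inexhaustible case, also choose $J\notin\mathrm{cl}_a(F)$. Take $m$ so that $\mathcal M_m$ contains all these messages. Encrypting $a$ with the key $a$ exactly $m$ times gives a message $R\in\mathrm{cl}_a(\emptyset)$ of level $m$.

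Let $G$ consist of the ciphertexts
$$g_X:=\mathrm{enc}\big(\mathrm{enc}(\langle q(X)\rangle,R),\langle X\rangle\big)\qquad(X\subseteq T).$$
In the inexhaustible case, add $g_*:=\mathrm{enc}(\mathrm{enc}(a,R),J)$ to $G$. All members of $G$ have level $m+2$. Put $M:=\langle G\rangle$.

**The profile is $q$.** Fix $Y\subseteq T$. From $M$ and $Y$, the agent can extract $g_Y$, decrypt it twice, and unpair the result. Hence $q(Y)\subseteq p_a^{D\cup\{M\}}(Y)$.

For the converse, put $C:=\mathrm{cl}_a(D\cup q(Y))$. Since $p_a^D\le q$, we have $C\cap T=q(Y)$. Let $L$ consist of the members of $G$ whose keys are outside $C$, and let $Z:=a$. If $g_*$ is present, it belongs to $L$, because $C\subseteq\mathrm{cl}_a(F)$.

The map $\pi$ fixes $D\cup T$ and sends the members of $L$ to $a\in C$. If $g_X\notin L$, then $X\subseteq C\cap T=q(Y)$. In that case $q(X)\subseteq q(Y)\subseteq C$, so $\pi(g_X)=g_X\in C$.

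Thus $\pi^{-1}(C)$ includes $D\cup G\cup Y$, and it is closed by the claim. Therefore
$$p_a^{D\cup\{M\}}(Y)\subseteq\pi^{-1}(C)\cap T=C\cap T=q(Y).$$

**Infinitely many choices.** In the inexhaustible case, apply the claim again with $C:=\mathrm{cl}_a(F)$, $L:=\{g_*\}$ and $Z:=J$. The closed set $\pi^{-1}(C)$ includes $F$, and hence includes $C$. As $\pi(g_*)=J\notin C$, we get $g_*\notin C$. So $M\notin\mathrm{cl}_a(F)$.

Adding $M$ to $F$ and repeating gives infinitely many suitable messages outside $\mathrm{cl}_a(D)$. ∎

## A.2 Proof of Theorem 1.3

Fix $a$ and write $\mathrm{at}$ for $\mathrm{at}_a$. Induction on $M$ shows that $\mathrm{at}(M)\subseteq\mathrm{cl}_a(\{M\})$ and $M\in\mathrm{cl}_a(\mathrm{at}(M))$. In each rule instance, every atom of the conclusion is an atom of a premise. Hence
$$N\in\mathrm{cl}_a(X)\iff\mathrm{at}(N)\subseteq\mathrm{at}(X).\tag{6}$$
Also, every atom $N$ belongs to $\mathrm{at}(N)$.

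If an atom $N\notin\mathrm{at}(M)$ lies in $\mathrm{cl}_a(D\cup\{M\})$, then (6) gives $N\in\mathrm{at}(D)\subseteq\mathrm{cl}_a(D)$. So (5) is valid.

Now let $w$ be maximal consistent for cLDiiP with (5), and put $A(w):=\mathrm{at}(\mathrm{kn}_a(w))$. Since $\mathrm{kn}_a(w)$ is closed, $A(w)$ is exactly the set of atoms in $\mathrm{kn}_a(w)$. By (6), $N\in\mathrm{kn}_a(w)$ iff $\mathrm{at}(N)\subseteq A(w)$. Moreover,
$$A(w\cdot(a,M))=A(w)\cup\mathrm{at}(M).$$
Here $\supseteq$ follows from persistence and self-knowledge, and $\subseteq$ follows from (5).

For finite $T$, put $D:=A(w)\cap\mathrm{at}(T)$. This set is finite, and $D\subseteq\mathrm{at}(D)\subseteq A(w)$. For $N\in T$ and $X\subseteq T$ we get
$$\begin{aligned}
N\in p_a^w(X)&\iff\mathrm{at}(N)\subseteq A(w)\cup\mathrm{at}(X)\\
&\iff\mathrm{at}(N)\subseteq\mathrm{at}(D)\cup\mathrm{at}(X)\\
&\iff N\in p_a^D(X).
\end{aligned}$$
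So $p_a^w$ is realisable. ∎

Applied to the set of formulas true at a state, this argument shows that every $a$-realisable $T$-profile of Sig is induced by a subset of $\mathrm{at}_a(T)$.

## A.3 Polynomial-time deduction

For Sig, use (6). For DY we recall the usual locality argument, which Appendix A.5 also needs.

Call pairing, signing, hashing and encryption *synthesis rules*. Call unpairing, decryption and the opening of signatures *analysis rules*. Split the last of these into $\mathrm{sig}_b(x)\Rightarrow x$ and $\mathrm{sig}_b(x)\Rightarrow b$, which does not change the closure.

Given $X$ and $N$, let $S$ be the set of subterms of $X\cup\{N\}\cup\mathcal A$. Compute, in polynomial time, the closure $C_0$ of $X$ under those rule instances that lie within $S$. Let $C$ be the closure of $C_0$ under synthesis. Since $S$ is closed under subterms, induction on terms gives $C\cap S=C_0$.

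The set $C$ is also closed under analysis. If the analysed message was synthesised, the conclusion is already in $C$. Otherwise that message lies in $C_0$. Any required key then lies in $C\cap S=C_0$, and so the conclusion lies in $C_0$.

Hence $C=\mathrm{cl}_a(X)$, and $N$ is derivable iff $N\in C_0$. ∎

## A.4 Proof of Theorem 3

Throughout, $T$ is the set of messages mentioned in the input.

### A.4.1 The original language

Hardness is inherited from propositional logic. For the upper bound, we decide satisfiability of $\phi$.

Each occurrence of a subformula of $\phi$ lies under a word of modalities, read from the outside in. Let $U$ be the set of these words. It is prefix-closed and has at most $|\phi|$ members.

For an encrypting theory, guess sets $K_{a,u}\subseteq T$ for $a\in\mathcal A$ and $u\in U$. Check, for all $a$ and all $u,v\in U$, that
$$D_a(u)\subseteq K_{a,u}=\mathrm{cl}_a(K_{a,u})\cap T,\qquad D_a(v)\subseteq K_{a,u}\ \Longrightarrow\ K_{a,v}\subseteq K_{a,u}.$$
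For any state $s$, the sets $K_{a,u}=p_a^s(D_a(u))$ pass these checks.

Conversely, given sets that pass, put
$$p_a(X):=\bigcap\{K_{a,u}:u\in U,\ X\subseteq K_{a,u}\},$$
where the empty intersection is $T$. This is an admissible profile with $p_a(D_a(u))=K_{a,u}$. By Lemma 2, the guessed sets therefore come from a state $s$.

For Sig, guess instead data bases $D_a\subseteq\mathrm{at}_a(T)$ and compute the sets $K_{a,u}$ from them. This suffices by the remark ending Appendix A.2.

Obtain $\bar u$ from $u$ by deleting each letter $(a,M)$ with $M\in K_{a,v}$, where $v$ is the prefix of $u$ before that letter. Then $s\cdot u$ is the concatenation $s\bar u$. So $s\cdot u=s\cdot u'$ iff $\bar u=\bar u'$.

Guess values for the variables of $\phi$ at the distinct words $\bar u$, and evaluate $\phi$. This takes nondeterministic polynomial time, given tests for equality and deduction. ∎

### A.4.2 Finitely axiomatised theories

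Let $\Sigma$ be the set of subformulas of $\Gamma\cup\{\phi\}$. We claim that $\phi\notin\mathrm{Cl}(\Gamma)$ iff there is a sketch in which

- every node has domain $\Sigma$ and makes $\Gamma$ true, and
- some node with an admissible family makes $\phi$ false.

If $\phi\notin\mathrm{Cl}(\Gamma)$, take the nodes of the states in a cone provided by Theorem 2. They form such a sketch by Fact 3. The converse follows from Lemmas 2 and 3 and soundness.

There are finitely many nodes with domain $\Sigma$, and all the conditions are decidable. So exhaustive search decides the problem. ∎

### A.4.3 The quantified language: upper bound

AEXPTIME(poly) is closed under complement, so we consider satisfiability. A *request* is a family together with prescribed truth values for finitely many formulas.

First guess an admissible family and request that $\phi$ be true. Then repeat the following steps.

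1. If no truth values are requested, accept.
2. Guess a node that meets the request and whose domain consists of the subformulas of the requested formulas. Reject if there is none.
3. Universally choose a demand of this node. For (D3), guess the family $\mathbf q$. Continue with the resulting request.

If $\phi$ is satisfiable, Fact 3 lets the existential choices follow a concrete model, so the procedure accepts.

Conversely, take the nodes of an accepting computation tree, together with all nodes of empty domain. They form a sketch. Lemmas 2 and 3 then show that $\phi$ is satisfiable.

The modal depth of the requests, counting both kinds of modality, falls in every round. So there are $O(|\phi|)$ rounds and alternations. A profile is a table with $2^{|T|}$ rows, so each round takes exponential time. ∎

### A.4.4 The quantified language: lower bound

We use [HKLV16, Theorem 3.11]. It states that deciding the truth of
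$$\Phi=Q_1f_1\cdots Q_mf_m\ \forall y\in\{0,1\}^n\ \theta(y_1,\dots,y_n,f_1(y),\dots,f_m(y))$$
is AEXPTIME(poly)-complete under polynomial-time reductions. Here $\theta$ is propositional and $Q_j\in\{\exists,\forall\}$. Each $f_j$ ranges over the Boolean functions that depend only on a given set $I_j\subseteq I:=\{1,\dots,n\}$ of coordinates. Call these functions *legal* for $j$. We may assume $m\ge1$.

**Entries.** Fix an agent $a$ and write $[M]$ for $[a,M]$. Let $T$ consist of distinct data constants $c_1,\dots,c_m$ and $d_i^0,d_i^1$ for $0\le i\le n$. An *entry* is a set
$$S(j,y,v):=\{c_j,d_0^v,d_1^{y_1},\dots,d_n^{y_n}\}.$$
The entries form an antichain of proper subsets of $T$. We shall store the equation $f_j(y)=v$ by keeping this entry closed under $a$'s profile.

Let $\mathit{tight}$ be the Boolean formula saying that $a$ knows at most one $c_j$ and, for each $i$, at most one of $d_i^0,d_i^1$. Suppose that $a$ receives the members of an entry, in any order, starting from $s$. By (4), $\mathit{tight}$ then holds iff that entry is $p_a^s$-closed.

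Put $\mathsf A_i\xi:=[d_i^0]\xi\wedge[d_i^1]\xi$. For $I'\subseteq I$, let $\mathsf A_{I'}$ be the composite of the $\mathsf A_i$ with $i\in I'$. Define
$$\begin{aligned}
\mathit{val}_j^v&:=[c_j][d_0^v]\mathit{tight},\\
\mathit{free}_j&:=\mathsf A_I(\mathit{val}_j^0\wedge\mathit{val}_j^1),\\
\mathit{fun}_j&:=\mathsf A_I(\mathit{val}_j^0\leftrightarrow\neg\mathit{val}_j^1)\wedge\bigwedge_{i\in I\setminus I_j}\mathsf A_{I\setminus\{i\}}\big([d_i^0]\mathit{val}_j^1\leftrightarrow[d_i^1]\mathit{val}_j^1\big),\\
\mathit{stage}_k&:=\bigwedge_{j\le k}\mathit{fun}_j\wedge\bigwedge_{j>k}\mathit{free}_j .
\end{aligned}$$

A state satisfies $\mathit{stage}_k$ iff there are legal functions $F_1,\dots,F_k$ such that its closed entries are exactly

- the entries $S(j,y,F_j(y))$ with $j\le k$, and
- all entries with $j>k$.

We then say that the state *stores* $F_1,\dots,F_k$. The empty state satisfies $\mathit{stage}_0$, because no rule introduces a data constant.

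**One message chooses one function.** Let $s$ store $F_1,\dots,F_{k-1}$. Receiving a message can only enlarge the profile, and so can only remove closed sets. Hence any state $s\cdot(a,M)$ that satisfies $\mathit{stage}_k$ stores $F_1,\dots,F_{k-1},F$ for some legal $F$.

Conversely, let $F$ be legal for $k$. Consider the entries that must be closed in order to store $F_1,\dots,F_{k-1},F$. Let $q$ be the profile whose closed sets are $T$ and the intersections of these entries. All these sets are $p_a^s$-closed, so $q\ge p_a^s$.

No other entry is $q$-closed, since the entries form an antichain of proper subsets of $T$. By Lemma 2, some state $s\cdot(a,M)$ has profile $q$. That state stores $F_1,\dots,F_{k-1},F$.

**The formula.** Put
$$\psi_m:=\mathsf A_I\,\theta(\mathsf k_ad_1^1,\dots,\mathsf k_ad_n^1,\mathit{val}_1^1,\dots,\mathit{val}_m^1),$$
$$\psi_{k-1}:=\begin{cases}\Diamond_a(\mathit{stage}_k\wedge\psi_k)&\text{if }Q_k=\exists,\\ \Box_a(\mathit{stage}_k\to\psi_k)&\text{if }Q_k=\forall.\end{cases}$$

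Suppose that $s$ stores $F_1,\dots,F_m$ and that $a$ then receives $d_1^{y_1},\dots,d_n^{y_n}$. Her knowledge within $T$ is contained in the closed entry $S(1,y,F_1(y))$. So $\mathsf k_ad_i^1$ holds iff $y_i=1$. Also, $\mathit{val}_j^1$ holds iff $F_j(y)=1$. Thus $\psi_m$ holds at $s$ iff $\theta$ is true for all $y$ with the stored functions.

By downward induction, $\psi_k$ holds at a state storing $F_1,\dots,F_k$ iff the remainder of $\Phi$ is true for these functions. Therefore $\psi:=\mathit{stage}_0\wedge\psi_0$ is satisfiable iff $\Phi$ is true.

**Size.** The formula $\psi$ is exponentially long when written out. It has only polynomially many distinct subformulas, however, and can be built with sharing in polynomial time. We remove the sharing by Tseitin's renaming technique.

Take a variable $P_\xi$ for each subformula $\xi$. Let $\xi'$ result from $\xi$ by replacing its immediate subformulas with their variables, so that $\xi'=\xi$ for atoms. Put $\delta:=\bigwedge_\xi(P_\xi\leftrightarrow\xi')$, and let $d$ be the modal depth of $\psi$. The formula
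$$\psi^*:=P_\psi\wedge\Box_a^d\delta$$
has polynomial length.

A model of $\psi$ becomes a model of $\psi^*$ when each $P_\xi$ is interpreted as $\xi$.

Conversely, suppose that $\psi^*$ holds at $s$. The event $(a,a)$ fixes every state, so $\delta$ holds at all states reachable from $s$ by at most $d$ events addressed to $a$. By induction on $\xi$, the formulas $P_\xi$ and $\xi$ agree at all states reachable by at most $d-\mathrm{depth}(\xi)$ such events. Hence $s\models\psi$. ∎

## A.5 Proof of Theorem 4

Fix a deterministic register machine with increment and test-and-decrement instructions, initial label $0$, and halting label $h$. Choose it so that the set of $n$ for which it halts on registers $(n,0,\dots,0)$ is $\Sigma_1^0$-complete [Min67].

**The rule system.** Besides names and pairing, the signature has constants $0$ and $\mathrm{key}$, and symbols $\mathrm{suc}$, $\mathrm{box}$, $\mathrm{ok}$, and $\mathrm{conf}_i$ for each label $i$. Write $\underline n$ for $\mathrm{suc}^n(0)$.

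Every agent has the compulsory rules of Definition 5 and the following *machine rules*:
$$\begin{aligned}
\mathrm{key},\ \mathrm{box}(x,t)&\Rightarrow\mathrm{conf}_0(x;\,x,0,\dots,0;\,t)&&\text{(start)}\\
\mathrm{conf}_i(x;\,\bar r;\,\mathrm{suc}(t))&\Rightarrow\mathrm{conf}_j(x;\,\bar r';\,t)&&\text{(step)}\\
\mathrm{conf}_h(x;\,\bar y;\,t)&\Rightarrow\mathrm{ok}(x)&&\text{(stop)}
\end{aligned}$$
The arguments of a configuration are the input, the registers, and a clock.

The step rules transcribe the instructions. An increment replaces a register variable $y$ by $\mathrm{suc}(y)$. A test-and-decrement gives two rules with the appropriate target labels: one keeps the pattern $0$, and the other replaces $\mathrm{suc}(y)$ by $y$. All other registers are unchanged variables.

**Undecidability.** We show that
$$\phi_n:=[a,\mathrm{key}]\,\mathsf k_a\mathrm{ok}(\underline n)\to\mathsf k_a\mathrm{ok}(\underline n)$$
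is valid iff the machine does not halt on $n$.

For a data base $D$, let $D^\circ$ be the set of non-pairs obtainable from $D\cup\{a\}$ by zero or more unpairings. No premise or conclusion of a machine rule is a pair. So $\mathrm{cl}_a(D)$ is obtained by closing $D^\circ$ first under the machine rules and then under pairing.

If the machine halts on $n$ in $t$ steps, take $D=\{\mathrm{box}(\underline n,\underline t)\}$. Without the key no machine rule applies, and with it the agent derives $\mathrm{ok}(\underline n)$. So $\phi_n$ fails.

Conversely, suppose that
$$\mathrm{ok}(\underline n)\in\mathrm{cl}_a(D\cup\{\mathrm{key}\})\setminus\mathrm{cl}_a(D).$$
Take a derivation by machine rules from $D^\circ\cup\{\mathrm{key}\}$. Trace it backwards through the stop and step rules, each of which has one premise. This chain cannot begin in $D^\circ$, for then $\mathrm{ok}(\underline n)$ would lie in $\mathrm{cl}_a(D)$. So it begins with a conclusion of the start rule.

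All rules in the chain preserve the first argument. Its first term is therefore $\mathrm{conf}_0(\underline n;\underline n,0,\dots,0;t)$ for some $t$, and the chain is a halting run on $n$.

This proves $\Pi_1^0$-hardness. Membership in $\Pi_1^0$ follows from the decidability of deduction, shown next, because satisfiability is then recursively enumerable.

**Deduction.** The following argument applies both with and without encryption. In Appendix A.3, let $S$ be the least set that contains $X\cup\{N\}\cup\mathcal A$ and is closed under subterms and the machine rules.

Each box or configuration among the input subterms launches at most one deterministic run. Its length is bounded by the size of its clock, and its terms have polynomial size. Every new proper subterm is $0$ or is headed by $\mathrm{suc}$, so it launches no further run. Thus $S$ can be computed in polynomial time.

The premises of a machine rule cannot be synthesised. If they belong to $C$, they therefore belong to $C_0$, and so does the conclusion. The rest of Appendix A.3 applies unchanged.

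Both theories are thus polynomial. By Theorem 3.1, validity in $\mathcal L$ for the encrypting extension is coNP-complete. ∎
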